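# Convex approximation and hardness of minimizing the inefficiency constant in importance sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The inefficiency constant of an importance sampling (IS) estimator is its variance times its mean cost. Badowski gave adaptive methods that converge to critical points of this function at which it is no larger than at the variance minimizer. We study how much closer to the global minimum an efficient method can get.

Suppose that the cost varies by a factor of at most $s$ and that the Hessians of the log-densities at different outcomes agree up to a factor $K$. Then $O(1+\varepsilon^{-1}\ln s)$ convex programs give the minimum within a factor $(1+\varepsilon)s^{1-1/K}$. For exponential families $K=1$, and the factor is $1+\varepsilon$. For every rational $K>1$, lowering the exponent $1-1/K$ is NP-hard when $s$ is given in binary. Without a bound on $K$, it is NP-hard to improve the factor $s$ attained by ignoring the cost, for every fixed integer $s\ge2$.

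For exit problems of one-dimensional Euler schemes with a small step and at most $M$ potential barriers, convex programs give a factor of order $M$ times a logarithm of the problem size. A factor $M^{1-\varepsilon}$ is NP-hard, even for a Gaussian random walk in an interval.

## 1 Introduction

The efficiency of an unbiased Monte Carlo estimator is governed by the product of its variance and the mean cost of a replicate [7]. This product is called the work-normalized variance or inefficiency constant. In IS for a process simulated until an exit time, both factors depend on the change of measure, and they can conflict. A zero-variance drift can even make the simulation run forever [8].

For the usual parametrizations of IS the variance is convex in the parameter; see e.g. [2, 16]. Badowski [2] proposed to minimize the inefficiency constant instead, in two settings. For the exponential change of measure (ECM) he proved convergence to the minimum when the cost is constant. For linearly parametrized exponential tilting of Gaussian stopped sequences (LETGS), which includes changes of drift in Euler schemes, he gave a three-phase method [2, Section 7.9]. Its results approach critical points at which the inefficiency constant is no larger than at the variance minimizer, and is strictly smaller if that minimizer is not critical. This leaves open whether a better method could come close to the global minimum.

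Related problems are tractable when there is no parametric restriction. The product of the mean cost and the mean square is then minimized by the Cauchy–Schwarz inequality; see [5] for a recent account. Potentials minimizing a one-dimensional mean exit time are studied in [4], where barriers are shown to speed up the exit. On the other hand, optimization over restricted policies of a Markov decision process is often hard to approximate [12]. We know of no earlier approximation algorithm or hardness result for the inefficiency constant over a parametric family.

Our first results depend on two numbers. One is the ratio $s$ of the largest to the smallest cost. The other, $K\ge1$, measures how much the Hessian of the log-density varies between outcomes. We show that the mean cost times the $K$th power of the mean square is log-convex, and deduce that a few convex programs give the minimum within a factor $(1+\varepsilon)s^{1-1/K}$. In the ECM setting $K=1$. Global minimization is then possible for nonconstant costs, although local minima can be arbitrarily bad, and a sample version of the method is strongly consistent.

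We then prove matching lower bounds in the LETGS setting. For each rational $K>1$ the exponent $1-1/K$ cannot be lowered in polynomial time unless P = NP; in these instances $s$ is exponential in the input size. If $K$ is unrestricted, a factor $s-\varepsilon$ is NP-hard for every fixed integer $s\ge2$. The variance minimizer already attains the factor $s$. Thus the worst-case factor implied by the guarantee in [2] is the best possible for polynomial-time methods.

Our last results concern the type of model used in the experiments in [2]: a one-dimensional Euler scheme in a potential, with time-independent basis functions and the exit time as the cost. For small time steps, convex programs attain a factor of order $M$ times a logarithm, where $M$ bounds the number of barriers of the tilted potentials. A factor $M^{1-\varepsilon}$ is NP-hard already for the moment-generating function of the exit time of a Gaussian random walk, with all numerical data polynomial in $M$.

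The upper bounds treat the solution of a convex program as a single operation. The lower bounds hold even when the model is fully known.

## 2 The minimized functions and parametrizations of IS

Let $Z$ be integrable under a probability $\mathbb Q_1$, and let $\alpha=\mathbb E_{\mathbb Q_1}(Z)$. Consider probabilities $\mathbb Q(b)$, $b\in A\subset\mathbb R^l$, equivalent to $\mathbb Q_1$, with densities $L(b)=d\mathbb Q_1/d\mathbb Q(b)>0$. For a cost variable $C$ let

$$
\operatorname{msq}(b)=\mathbb E_{\mathbb Q_1}(Z^2L(b)),\qquad \operatorname{var}(b)=\operatorname{msq}(b)-\alpha^2,
$$
$$
c(b)=\mathbb E_{\mathbb Q_1}(C/L(b)),\qquad \operatorname{ic}(b)=c(b)\operatorname{var}(b).
$$

We call $b\in A$ *$\kappa$-optimal* if $\operatorname{ic}(b)\le\kappa\inf_A\operatorname{ic}$.

**Condition 1.** The set $A$ is nonempty, closed, and convex. For each $\omega$, the function $b\mapsto\ln L(b)(\omega)$ is convex and continuous. We have $C\ge C_{\min}>0$, the functions $\operatorname{msq}$ and $c$ are finite, and the sublevel sets of $\operatorname{msq}$ are bounded.

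Under this condition $\operatorname{msq}$ and $c$ are lower semicontinuous by Fatou's lemma. Hence $\operatorname{var}$ has a minimum point $b_0$. If $C\le sC_{\min}$, then $b_0$ is $s$-optimal.

**Condition 2.** A number $K\ge1$ is such that for all $\omega,\omega'$ with $Z(\omega)\ne0$, the function $b\mapsto K\ln L(b)(\omega)-\ln L(b)(\omega')$ is convex.

In the *ECM setting*, $L(b)=\Phi(b)e^{-b^TX}$, where $X$ is a random vector and $\Phi(b)=\mathbb E_{\mathbb Q_1}(e^{b^TX})<\infty$. Here Condition 2 holds with $K=1$.

In the *LETGS setting*, $\eta_1,\eta_2,\ldots$ are independent $\mathcal N(0,I_d)$ vectors under $\mathbb Q_1$. They are observed up to a stopping time $\tau$, which for us is bounded. Under $\mathbb Q(b)$, the conditional law of $\eta_{k+1}$ is $\mathcal N(\Lambda_kb,I_d)$, where the $d\times l$ matrix $\Lambda_k$ depends on $\eta_1,\ldots,\eta_k$. Thus

$$
\ln L(b)=b^TGb-\sum_{k<\tau}\eta_{k+1}^T\Lambda_kb,\qquad G=\frac12\sum_{k<\tau}\Lambda_k^T\Lambda_k .
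$$

Condition 2 holds if $KG(\omega)-G(\omega')$ is positive semidefinite whenever $Z(\omega)\ne0$.

## 3 Minimization by convex programs

### 3.1 A search over variance levels

By Hölder's inequality, integrals of log-convex functions are log-convex. So are their products and positive powers. In particular, $\operatorname{msq}$ is log-convex under Condition 1.

Searching over a geometric sequence of levels of one factor is a standard device for minimizing products [11, 13]. We use it in the following form, where $\varepsilon\in(0,1]$ and $F:A\to(0,\infty)$ is log-convex and lower semicontinuous.

> **Scheme 1.**
> 1. Find a minimum point $b_0$ of $\operatorname{var}$. If $\operatorname{var}(b_0)=0$, return $b_0$.
> 2. Let $J=\lceil\ln(c(b_0)/C_{\min})/\ln(1+\varepsilon)\rceil$. For $j=1,\ldots,J$, let $b_j$ minimize $F$ on $\{b\in A:\operatorname{var}(b)\le(1+\varepsilon)^j\operatorname{var}(b_0)\}$.
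> 3. Return a point among $b_0,\ldots,b_J$ with the lowest $\operatorname{ic}$.

Each minimization is a convex program. If $\operatorname{var}(b_0)=0$, the result is optimal, so we exclude this case in the proofs. Let $\rho=\operatorname{var}/\operatorname{msq}$.

**Lemma 3.** Under Condition 1, for each $b\in A$ with $\operatorname{ic}(b)<\operatorname{ic}(b_0)$ there is $j\in\{1,\ldots,J\}$ such that $F(b_j)\le F(b)$ and $\rho(b_j)\le(1+\varepsilon)\rho(b)$.

*Proof.* We have $1\le\operatorname{var}(b)/\operatorname{var}(b_0)<c(b_0)/C_{\min}$. Hence for some $j\in\{1,\ldots,J\}$,

$$\operatorname{var}(b)\le(1+\varepsilon)^j\operatorname{var}(b_0)\le(1+\varepsilon)\operatorname{var}(b).$$

The point $b$ is feasible in the $j$th program, so $F(b_j)\le F(b)$. Moreover, $\operatorname{var}(b_j)\le(1+\varepsilon)\operatorname{var}(b)$. The function $v\mapsto v/(v+\alpha^2)$ is nondecreasing, and multiplying $v$ by $1+\varepsilon$ multiplies it by at most $1+\varepsilon$. ∎

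### 3.2 The approximation factor

**Theorem 4.** Assume Conditions 1 and 2. Then $F=c\cdot\operatorname{msq}^K$ is log-convex. If $C\le sC_{\min}$, Scheme 1 with this $F$ solves $O(1+\varepsilon^{-1}\ln s)$ convex programs and returns a $(1+\varepsilon)s^{1-1/K}$-optimal parameter. If $K=1$, the result is $(1+\varepsilon)$-optimal also for unbounded $C$.

*Proof.* We have

$$
F(b)=\int C(\omega')\left(\int Z^2(\omega)\frac{L(b)(\omega)}{L(b)(\omega')^{1/K}}\,d\mathbb Q_1(\omega)\right)^{K}d\mathbb Q_1(\omega').
$$

By Condition 2 the inner integrand is zero or log-convex in $b$. Hence $F$ is log-convex. It is lower semicontinuous because $c$ and $\operatorname{msq}$ are.

It suffices to compare the result with points $b$ such that $\operatorname{ic}(b)<\operatorname{ic}(b_0)$. Let $x=\operatorname{msq}(b)/\operatorname{msq}(b_0)\ge1$, and take $j$ from Lemma 3. Since $\operatorname{ic}=F\rho\operatorname{msq}^{1-K}$ and $\operatorname{msq}(b_j)\ge\operatorname{msq}(b_0)$,

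$$\operatorname{ic}(b_j)\le(1+\varepsilon)x^{K-1}\operatorname{ic}(b).$$

This settles the case $K=1$. If $C\le sC_{\min}$, then $\operatorname{var}(b)/\operatorname{var}(b_0)\ge x$ gives $\operatorname{ic}(b_0)\le(s/x)\operatorname{ic}(b)$. Finally, $\min(x^{K-1},s/x)\le s^{1-1/K}$. ∎

**Remark 5.** Local minimization does not suffice even for $K=1$. Consider ECM with $X\sim\mathcal N(0,1)$, and let $k\ge1$. Let $Z$ be independent of $X$, with mean $1$ and variance $v=1/(6k^2)$, and let $C=1+e^{k-kX-k^2/2}$. Then

$$\operatorname{ic}(b)=\big(1+e^{k(1-b)}\big)\big((1+v)e^{b^2}-1\big).$$

Since $\operatorname{ic}(0)\le e^k/(3k^2)<e^{k-1}/k^2\le\operatorname{ic}(1/k)$, there is a local minimum in $(-\infty,1/k)$. Its value is at least $e^{k-1}/(6k^2)$, whereas $\operatorname{ic}(1)<5$.

### 3.3 A strongly consistent method in the ECM setting

Consider ECM with $A=\mathbb R^l$, and let $\omega_1,\omega_2,\ldots$ be independent samples from some $\mathbb Q(b')$. Let $\mathbb E_n$ be the expectation under the probability that gives $\omega_1,\ldots,\omega_n$ weights proportional to $L(b')(\omega_i)$. This probability generates its own ECM family, for which $\alpha_n=\mathbb E_n(Z)$ and

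$$
\operatorname{msq}_n(b)=\mathbb E_n(e^{b^TX})\,\mathbb E_n(Z^2e^{-b^TX}),\qquad 
c_n(b)=\frac{\mathbb E_n(Ce^{b^TX})}{\mathbb E_n(e^{b^TX})}.
$$

Let $\operatorname{ic}_n=c_n(\operatorname{msq}_n-\alpha_n^2)$. The function $\operatorname{msq}_n$ is proportional to the new mean square estimator of [2]. Unlike the cost estimator there, $c_n$ is self-normalized.

**Theorem 6.** Assume Condition 1 in the ECM setting with $A=\mathbb R^l$, and let $\varepsilon_n\downarrow0$. Almost surely, for large $n$ the sample problem satisfies Condition 1, and the result $d_n$ of Scheme 1 for this problem, with $F=c_n\operatorname{msq}_n$ and $\varepsilon=\varepsilon_n$, satisfies $\operatorname{ic}(d_n)\to\inf\operatorname{ic}$.

*Proof.* The three sample expectations in the display are convex in $b$. By the strong law of large numbers, almost surely they converge to their finite $\mathbb Q_1$-counterparts at all rational $b$. By convexity they converge locally uniformly [15, Theorem 10.8]. Hence so do $\operatorname{msq}_n$ and $\operatorname{ic}_n$.

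Fix $v>\operatorname{msq}(0)$ and a sphere centred at $0$ on which $\operatorname{msq}>v+1$. For large $n$ we have $\operatorname{msq}_n(0)<v$, and $\operatorname{msq}_n>v$ on the sphere. By convexity $\{\operatorname{msq}_n\le v\}$ lies inside the sphere, and Condition 1 holds for the sample problem.

By Theorem 4, $\operatorname{ic}_n(d_n)\le(1+\varepsilon_n)\operatorname{ic}_n(b)$ for every $b$. Taking $b=0$ and using $c_n\ge C_{\min}$, we see that $\operatorname{msq}_n(d_n)$ is bounded. By the previous paragraph, $(d_n)$ is bounded. Locally uniform convergence now gives $\limsup_n\operatorname{ic}(d_n)\le\operatorname{ic}(b)$ for every $b$. ∎

## 4 Lower bounds in the LETGS setting

We say that finding a $\kappa$-optimal parameter is NP-hard if a polynomial-time algorithm returning such a rational vector would imply P = NP.

### 4.1 Helper results on label cover

An instance of *label cover* is a bipartite graph with parts $V$ and $V'$, together with maps $\pi_{vw}:\{1,\ldots,q\}\to\{1,\ldots,q\}$ for its edges $(v,w)\in V\times V'$. We require that there are no isolated vertices and that all vertices of $V'$ have the same degree. A labelling $(a_v)_{v\in V\cup V'}$ satisfies the edge $(v,w)$ if $\pi_{vw}(a_v)=a_w$.

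**Theorem 7** ([1, 14]; see [6] for regularity). For each $\sigma>0$ there is $q$ such that it is NP-hard to distinguish instances in which some labelling satisfies all edges from those in which no labelling satisfies more than a fraction $\sigma$ of the edges.

We turn an instance into Gaussian tests, using the idea of Feige's $k$-prover system [6] and its decoding by lists. Fix a rational $\delta\in(0,1/10)$ and a perfect square $k\ge1152/\delta^2$. Let

$$\lambda=72/\delta,\qquad \ell=16\lambda^2/\delta^2,\qquad\sigma=\delta/(k\ell)^2.$$

Take $q$ from Theorem 7, let $d=kq$, and let $R$ be a large integer constant. The parameter is $b=(b_v)_{v\in V}$, with $b_v\in\mathbb R^q$.

A *test* is a tuple $t=(w,v_1,\ldots,v_k)$, where $w\in V'$ and the $v_i$ are neighbours of $w$, not necessarily distinct. The number $N$ of tests is polynomial. For each test we define the following objects.

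- The matrix $H_t$ is given by $H_tb=(b_{v_1},\ldots,b_{v_k})\in\mathbb R^d$.
- The set $\mathcal U_t$ consists of the unit vectors $k^{-1/2}(e_{a_1},\ldots,e_{a_k})$ for which all the $\pi_{v_iw}(a_i)$ coincide. Here $e_1,\ldots,e_q$ is the standard basis of $\mathbb R^q$.
- The set $S_t$ is the union of the unit lattice cubes meeting one of the closed balls with centre $Ru$, $u\in\mathcal U_t$, and radius $(1-\delta)R$.
- The number $p_t(b)$ is the probability that $H_tb+\eta\notin S_t$, where $\eta\sim\mathcal N(0,I_d)$.

We call $t$ *active at $b$* if $|H_tb|\le3R$ and $u^TH_tb\ge\delta R/2$ for some $u\in\mathcal U_t$. For rational $b$ this can be checked in polynomial time.

**Lemma 8.** The following holds for all $R$ sufficiently large in terms of $\delta$.

1. If some labelling satisfies all edges, there is $b^\circ$ such that $|H_tb^\circ|=R$ and $p_t(b^\circ)\le e^{-(1-3\delta)R^2/2}$ for all $t$.
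2. We always have $p_t(b)\ge e^{-3R^2}$. If $t$ is not active at $b$, then $p_t(b)\ge1-\delta$.
3. If more than $\delta N$ tests are active at some $b$, then some labelling satisfies more than a fraction $\sigma$ of the edges.

*Proof.* For the first point take $b^\circ_v=Rk^{-1/2}e_{a_v}$. Then $H_tb^\circ\in R\,\mathcal U_t$, so $p_t(b^\circ)\le\mathbb P(|\eta|>(1-\delta)R)$. The bound follows because $d$ is fixed and $(1-\delta)^2>1-3\delta$.

For the second point let $R\ge4\sqrt d/\delta$. Each $y\in S_t$ has $|y|\le2R$, and $u^Ty\ge3\delta R/4$ for some $u\in\mathcal U_t$. Thus $p_t(b)\ge\mathbb P(\mathcal N(0,1)>2R)\ge e^{-3R^2}$ for large $R$. If $t$ is not active, then $H_tb$ is at distance at least $\delta R/4$ from $S_t$. Hence $p_t(b)\ge1-\delta$ for large $R$.

For the third point write $b_v=Rk^{-1/2}z_v$. Let the *list* of $v$ be $\{a:z_v(a)\ge\delta/4\}$ if $|z_v|\le\lambda$, and empty otherwise. Each list has at most $\ell$ elements. For an active test there are labels $a_i$ with equal images $\pi_{v_iw}(a_i)$ such that

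$$\sum_i|z_{v_i}|^2\le9k,\qquad\sum_iz_{v_i}(a_i)\ge\delta k/2 .$$

In the second sum, the terms below $\delta/4$ contribute at most $\delta k/4$. The terms with $|z_{v_i}|>\lambda$ contribute at most $9k/\lambda=\delta k/8$. Each remaining term is at most $\lambda$, so at least $\delta k/(8\lambda)\ge2$ terms remain. For these, $a_i$ is in the list of $v_i$.

Choose $w\in V'$ uniformly, and two neighbours $v,v'$ of $w$ uniformly and independently. By a union bound over pairs of positions in a test, the images of their lists under $\pi_{vw}$ and $\pi_{v'w}$ intersect with probability above $\delta/k^2$.

Now label each $v\in V$ by a uniform element of its list. Independently, label each $w\in V'$ by the image of a uniform element of the list of a uniform neighbour. Use an arbitrary label when a list is empty. The expected fraction of satisfied edges exceeds $\delta/(k\ell)^2=\sigma$. ∎

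### 4.2 Optimality of the approximation factors

**Theorem 9.** Consider LETGS problems with $A=\mathbb R^l$, bounded matrices $\Lambda_k$, $Z\in\{0,1\}$, and $C=\tau$, which satisfy Condition 1.

1. For each integer $s\ge2$ and each $\varepsilon\in(0,1)$, finding an $(s-\varepsilon)$-optimal parameter is NP-hard for problems with $\tau\in\{2,2s\}$.
2. For each rational $K>1$ and each $\varepsilon\in(0,1-1/K)$, finding an $s^{1-1/K-\varepsilon}$-optimal parameter is NP-hard for problems satisfying Condition 2 and $C\le sC_{\min}$. Here $s$ is part of the input and is given in binary.

*Proof.* Let $\kappa$ be the factor in question. For each point we construct a problem from a label cover instance, with the following property. If the instance is satisfiable and at most $\delta N$ tests are active at $b$, then

$$\operatorname{ic}(b)>\kappa\operatorname{ic}(b^\circ).\tag{1}$$

By the third point of Lemma 8, counting the tests active at a $\kappa$-optimal parameter then separates the two cases of Theorem 7. In both constructions $\Lambda_0=0$, and all matrices $\Lambda_k$ not specified are zero. The formulas for $\operatorname{msq}$ below tend to infinity as $|b|\to\infty$, so Condition 1 holds.

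*Point 1.* Use $\eta_1$ to draw a uniform test $t$ and an independent coin showing heads with probability $\delta$.

- On heads let $\Lambda_1=(\delta/R)H_t$, $Z=1$, and $\tau=2$.
- On tails let $\Lambda_1=H_t$ and $Z=0$. Let $\tau=2$ if $\eta_2\in S_t$, and $\tau=2s$ otherwise.

Then $\alpha=\delta$ and

$$
\operatorname{msq}(b)=\frac\delta N\sum_te^{\delta^2|H_tb|^2/R^2},\qquad c(b)=2+2(s-1)\frac{1-\delta}N\sum_tp_t(b).
$$

For large $R$, Lemma 8 gives $\operatorname{ic}(b^\circ)\le2(1+s\delta)\,\delta e^{\delta^2}$. We always have $\operatorname{var}(b)\ge\delta(1-\delta)$. If at most $\delta N$ tests are active, then $c(b)\ge2s(1-\delta)^3$. Therefore

$$\frac{\operatorname{ic}(b)}{\operatorname{ic}(b^\circ)}\ge\frac{s(1-\delta)^4}{(1+s\delta)e^{\delta^2}},$$

and (1) holds for small $\delta$.

*Point 2.* Number the tests $1,\ldots,N$. Let $\Gamma=NR^2/2$, and take an integer $s\in[e^\Gamma,2e^\Gamma]$. Use $\eta_1$ to toss a fair coin.

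- On heads let $\Lambda_t=K^{-1/2}H_t$ for $1\le t\le N$, and $\tau=N+1$. Let $Z$ be the indicator that $\eta_2,\ldots,\eta_{N+1}$ all lie in $[-1,1]^d$.
- On tails let $\Lambda_t=H_t$ for $1\le t\le N$, and $Z=0$. Let $\tau=N+1$ if $\eta_{t+1}\in S_t$ for some $t$, and $\tau=s(N+1)$ otherwise.

The matrix $G$ is constant on each branch and is $K$ times larger on tails. Hence Condition 2 holds.

Let $x=(H_tb)_{t\le N}$, and let $\xi$ be a standard normal vector conditioned on $[-1,1]^{Nd}$. Then

$$
\operatorname{msq}(b)=\alpha\,e^{|x|^2/(2K)}\,\mathbb E\big(e^{-x^T\xi/\sqrt K}\big),\qquad c(b)=(N+1)\Big(1+\frac{s-1}2\prod_tp_t(b)\Big).
$$

By Jensen's inequality the expectation is at least $1$. As $\alpha\le1/2$, we get $\operatorname{var}(b)\ge\alpha/2$ for all $b$. At $b^\circ$ we have $|x|^2=2\Gamma$ and $|x^T\xi|\le NR\sqrt d\le\delta\Gamma$. With Lemma 8 this gives

$$\operatorname{var}(b^\circ)\le\alpha e^{(1/K+\delta)\Gamma},\qquad c(b^\circ)\le2(N+1)e^{3\delta\Gamma}.$$

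If at most $\delta N$ tests are active at $b$, then $\prod_tp_t(b)\ge(1-\delta)^Ne^{-6\delta\Gamma}\ge e^{-7\delta\Gamma}$. Hence $c(b)\ge\frac12(N+1)e^{(1-7\delta)\Gamma}$, and

$$\frac{\operatorname{ic}(b)}{\operatorname{ic}(b^\circ)}\ge\frac18e^{(1-1/K-11\delta)\Gamma}.$$

Since $\kappa\le2e^{(1-1/K-\varepsilon)\Gamma}$, (1) holds if $\delta\le\varepsilon/12$ and $e^{\delta R^2/2}>16$. ∎

**Remark 10.** Each $S_t$ is a union of a bounded number of cubes. So in both constructions $c$ and $\operatorname{msq}$ are formulas of polynomial size in exponentials and the normal distribution function. The hardness therefore does not come from evaluating or estimating these functions. In the second construction, Scheme 1 solves only polynomially many convex programs.

## 5 One-dimensional Euler schemes

### 5.1 The mean cost

Let $W\ge1$, $x_0\in(0,W)$, and $h>0$. Consider the Euler scheme

$$X_0=x_0,\qquad X_{k+1}=X_k+h\mu(X_k)+\sqrt h\,\eta_{k+1},$$

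and now let $\tau$ be its exit time from $(0,W)$. As in [2, Section 6.2], we terminate the simulation after $\Theta$ steps. Thus $C=h\min(\tau,\Theta)$, and $Z$ depends on the path up to step $\min(\tau,\Theta)$.

For bounded basis functions $\tilde r_i$ let $r_b=\sum_ib_i\tilde r_i$. Under $\mathbb Q(b)$ the drift is $\mu_b=\mu+r_b$. This is an LETGS problem with

$$\ln L(b)=\sum_{k<\min(\tau,\Theta)}\Big(\frac h2r_b(X_k)^2-\sqrt h\,r_b(X_k)\eta_{k+1}\Big).$$

Define the tilted potential $U_b(x)=-2\int_0^x\mu_b$, and let $S_b(x,y)=\int_x^ye^{U_b}$. The mean exit time $m_b(x)$ of the diffusion with drift $\mu_b$ solves $\frac12m_b''+\mu_bm_b'=-1$ with $m_b(0)=m_b(W)=0$. By the classical formula [10, Section 5.5],

$$
m_b(x_0)=\frac{\Xi(b)}{D(b)},\qquad D(b)=S_b(0,W),\qquad \Xi(b)=2\int_0^WS_b(0,x_0\wedge y)\,S_b(x_0\vee y,W)\,e^{-U_b(y)}\,dy.\tag{2}
$$

Since $U_b$ is affine in $b$, the function $\Xi$ is log-convex.

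We say that the problem has *at most $M$ barriers* if, for all $b\in A$ and $t\in\mathbb R$, the set $\{x\in[0,W]:U_b(x)>t\}$ has at most $M$ connected components.

**Condition 11.** For some $B\ge1$ and all $b\in A$, we have $|\mu_b|\le B$ on $[0,W]$ and $m_b(x_0)/3\le c(b)\le3m_b(x_0)$.

The next lemma shows that the second requirement holds for uniformly Lipschitz drifts, small $h$, and large $h\Theta$.

**Lemma 12.** There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $\mu_b$ be bounded by $B\ge1$ and $B$-Lipschitz on $[0,W]$, and let $\Omega=\exp(\max U_b-\min U_b)$. If

$$\max\Big(B^2W\Omega\sqrt h,\ \frac{W^4\Omega^2}{h\Theta}\Big)\le\gamma\min(1,m_b(x_0)),$$

then $m_b(x_0)/3\le c(b)\le3m_b(x_0)$.

*Proof.* Write $m=m_b$ and $P=B^2W\Omega$. All implied constants are absolute. Let $\mathbb E_x$ refer to the unterminated scheme with drift $\mu_b$ started at $x$.

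We have $(m'e^{-U_b})'=-2e^{-U_b}$, and $m'$ vanishes somewhere. Hence $|m'|\le2W\Omega$ and $m\le2W^2\Omega$. By the equation for $m$, $|m''|\le6BW\Omega$ and $m''$ is $16P$-Lipschitz. Extend $m$ to $\mathbb R$ by its second-order Taylor polynomials at $0$ and $W$. Since $B\sqrt h\le1$, Taylor's formula gives

$$\mathbb E_x(m(X_1))-m(x)=-h\big(1+O(P\sqrt h)\big),\qquad x\in(0,W).$$

Condition on the last position inside the interval and on the side of the exit. The overshoot then has the law of $\sqrt h(\eta-a)$ given $\eta\ge a$, for a standard normal $\eta$ and some $a\ge-1$. Its first two moments are $O(\sqrt h)$ and $O(h)$, uniformly in $a$. Thus $\mathbb E_x(m(X_\tau))=O(P\sqrt h)$.

The probability of exiting in one step is bounded below, so $\mathbb E_x(\tau)<\infty$. By optional stopping,

$$\big(1+O(P\sqrt h)\big)\,h\mathbb E_x(\tau)=m(x)+O(P\sqrt h).$$

For small $\gamma$ it follows that $h\mathbb E_{x_0}(\tau)$ is within a factor $2$ of $m(x_0)$, and that $h\mathbb E_x(\tau)\le5W^2\Omega$ for all $x$. By the Markov property and Markov's inequality, termination lowers the mean cost by at most $(5W^2\Omega)^2/(h\Theta)\le25\gamma\,m(x_0)$. The claim follows for small $\gamma$. ∎

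### 5.2 Approximation within the number of barriers

The obstacle to convexity in (2) is the denominator. We replace it by the contribution of one interval. Divide $[0,W]$ into $n_0=\lceil2BW\rceil$ equal closed cells. Let $\mathcal I$ be the family of intervals that are unions of cells, so that $|\mathcal I|\le n_0^2$. For $I\in\mathcal I$ let

$$D_I(b)=|I|\min_Ie^{U_b},\qquad F_I=\frac{\Xi\cdot\operatorname{msq}}{D_I}.$$

The function $\ln D_I$ is a minimum of affine functions, so $F_I$ is log-convex.

**Theorem 13.** Assume Conditions 1 and 11, and let the problem have at most $M$ barriers. Run Scheme 1 with $F=F_I$ for each $I\in\mathcal I$. The best of the results is $\kappa$-optimal for

$$\kappa=9e(1+\varepsilon)(1+M\ln n_0).$$

*Proof.* Fix $b$ with $\operatorname{ic}(b)<\operatorname{ic}(b_0)$. Choose $I$ maximizing $D_I(b)$, and let $\Delta=D_I(b)$. On each cell $U_b$ varies by at most $1$.

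Consider a component of $\{e^{U_b}>t\}$, where $t>0$. The cells meeting it form an interval in $\mathcal I$ on which $e^{U_b}\ge t/e$. The length of this interval is at most $e\Delta/t$ and at least $W/n_0$. Hence $\{e^{U_b}>t\}$ has measure at most $\min(W,eM\Delta/t)$, and it is empty for $t>e\Delta n_0/W$. Integrating over $t$,

$$D(b)\le e\Delta(1+M\ln n_0).$$

Take $b_j$ from Lemma 3 for $F_I$. Since $D_I\le D$ everywhere, Condition 11 and (2) give

$$
\operatorname{ic}(b_j)\le3F_I(b_j)\rho(b_j)\le3(1+\varepsilon)F_I(b)\rho(b)\le9(1+\varepsilon)\frac{D(b)}{\Delta}\operatorname{ic}(b).\qquad\blacksquare
$$

### 5.3 A lower bound for a Gaussian random walk

We use Zuckerman's derandomization of a theorem of Håstad [9].

**Theorem 14** ([17]). For each $\varepsilon\in(0,1)$, it is NP-hard to approximate the independence number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$.

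**Theorem 15.** For each $\varepsilon\in(0,1)$, finding an $M^{1-\varepsilon}$-optimal parameter is NP-hard for problems with at most $M$ barriers. This holds even if

- $\mu=0$, $x_0=1$, and $Z=e^{-h\tau/4}\,\mathbb 1(\tau\le\Theta)$;
- the basis functions are continuous and piecewise linear, with integer nodes;
- $l$, $W$, $1/h$, and $\Theta$ are bounded by a polynomial in $M$.

One can take either $A=\mathbb R^l$, or a polytope $A$ on which Conditions 1 and 11 hold with $B=2$.

On these polytopes Theorem 13 gives a factor $O(M\ln M)$ from polynomially many convex programs. Thus its exponent of $M$ is sharp.

In the construction, the variance confines $b$ to a polytope that encodes the edges of a graph. The cost comes from long excursions, which many high barriers make rare.

*Proof.* Consider a graph with vertices $1,\ldots,n$ and independence number $a$. Fix a rational $\delta\in(0,\varepsilon/20]$. Implied constants depend only on $\delta$, and we may assume that $n$ is large. Let

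$$
\beta=1+3\delta,\quad w=\lceil2/\delta\rceil,\quad T=\lceil3\ln n\rceil,\quad W=n^6,\quad h=n^{-50},\quad\Theta=h^{-3}.
$$

The parameter is $b=(z_0,z_1,\ldots,z_n)$. Let $\mathcal F$ consist of the linear forms $z_0$, $2z_u-z_0$ for the vertices $u$, and $2z_u+2z_v-z_0$ for the edges $uv$. Let

$$A_0=\{b:|f(b)|\le\beta\text{ for all }f\in\mathcal F\}.$$

On $A_0$ we have $|z_u|\le\beta$ for all vertices, and $z_u+z_v\le\beta$ for all edges.

For a positive integer $p$, let $\varphi_p$ equal $0$ outside $(0,3p)$, equal $1$ on $[p,2p]$, and be linear on $[0,p]$ and $[2p,3p]$. Let $g_p(x)=\varphi_p(x)-\varphi_p(x-3p-1)$. This function is supported in $[0,6p+1]$, bounded by $1$, and $(1/p)$-Lipschitz. Its primitive increases from $0$ to $2p$, stays there on an interval of length $1$, and decreases back to $0$.

Starting from $x=3$, place the following blocks one after another.

- For each $f\in\mathcal F$, a *constraint block* on which $r_b$ is a translate of $(1-\delta)f(b)g_w$.
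- For each ordered pair $(u,v)\in\{1,\ldots,n\}^2$, a *barrier block* on which $r_b$ is a translate of $-\frac14(z_u+z_v)g_T$.

Let $r_b=0$ elsewhere on $\mathbb R$. The blocks end at a point $W_0=O(n^2T)$, so $W_0\le W/2$.

The potential $U_b$ vanishes outside the blocks. On a constraint block, $|U_b|\le4w|f(b)|$. On a barrier block, $U_b$ lies between $0$ and $T(z_u+z_v)$, and it equals the latter on an interval of length $1$. There are at most $2n^2$ blocks, each with two monotone pieces. Hence the problem has at most $M=4n^2$ barriers.

For $b\in A_0$, the drift is bounded by $2$ and is $2$-Lipschitz, and $\Omega\le e^{5T}=O(n^{15})$. Also $m_b(1)\ge2$, since the drift vanishes on $[0,3]$. By Lemma 12, Condition 11 holds on $A_0$. Condition 1 holds because $A_0$ is compact and $Z$, the basis functions, and the number of steps are bounded.

*Step 1: the variance is bounded below on $\mathbb R^l$.* Under each $\mathbb Q(b)$, until it leaves $(0,3)$ the scheme has the law of a Brownian motion $Y$ started at $1$ and observed at multiples of $h$. Recall that $1/h$ is an integer. The events

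$$\{Y<3\text{ on }[0,1],\ Y_1<0\},\qquad\{Y>0\text{ on }[0,2],\ Y<3\text{ on }[0,3],\ Y_3<0\}$$

have fixed positive probabilities, and $L(b)=1$ on both. On the first $Z\ge e^{-1/4}$, and on the second $Z\le e^{-1/2}$. So $\operatorname{var}(b)\ge v_0$ for an absolute constant $v_0>0$.

*Step 2: the variance is very large outside $A_0$.* Let $|f(b)|>\beta$ for some $f\in\mathcal F$. On an interval $I$ of length $w$ in the block of $f$, the drift $r_b$ equals a constant $r$ with

$$r^2\ge(1-\delta)^2(1+3\delta)^2\ge1+2\delta.$$

Consider the event that $X_1$ lies in the middle third of $I$, that $X_2,\ldots,X_{\Theta-1}\in I$, and that $X_\Theta\in[-1,0]$. A Brownian motion started in the middle third stays in $I$ up to time $t$ with probability at least $\frac12e^{-\pi^2t/(2w^2)}$. This follows by applying the killed semigroup to the first Dirichlet eigenfunction. Since $\pi^2/w^2\le\delta$, the event has $\mathbb Q_1$-probability at least $\exp(-\delta h\Theta/2-O(W^2/h))$. The last term accounts for the first and last jumps.

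On this event $Z^2=e^{-h\Theta/2}$ and $\ln L(b)\ge(\Theta-1)hr^2/2-2W|r|$. As $r^2-1-\delta\ge\delta r^2/2$,

$$
\ln\operatorname{msq}(b)\ge\frac{h\Theta}2(r^2-1-\delta)-O\Big(\frac{r^2W^2}h\Big)\ge r^2\Big(\frac\delta{4h^2}-O\Big(\frac{W^2}h\Big)\Big)\ge\frac1h .
$$

Since $c(b)\ge h$ and $0\le\alpha\le1$,

$$\operatorname{ic}(b)\ge h(e^{1/h}-1),\qquad b\notin A_0.\tag{3}$$

*Step 3: an independent set gives a good parameter.* Define $b^\circ$ by $z_0=1$, with $(z_1,\ldots,z_n)$ the indicator of a largest independent set. Then $|f(b^\circ)|=1$ for all $f\in\mathcal F$, so $b^\circ\in A_0$. The drift $r=r_{b^\circ}$ is bounded by $1-\delta$ and is $(1/w)$-Lipschitz.

The primitive $\int_0^xr$ vanishes at $X_0$ and at $X_\tau$. Applying Taylor's formula to it at each step and summing, we get, on $\{\tau\le\Theta\}$,

$$0\le\sum_{k<\tau}\Big(\sqrt h\,r(X_k)\eta_{k+1}+\frac{h\eta_{k+1}^2}{2w}\Big).$$

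Since $r^2-1\le-\delta$, and $Z=0$ on $\{\tau>\Theta\}$,

$$Z^2L(b^\circ)\le\prod_{k<\min(\tau,\Theta)}\exp\Big(-\frac{h\delta}2+\frac{h\eta_{k+1}^2}{2w}\Big).$$

Under $\mathbb Q_1$ each factor has conditional mean $e^{-h\delta/2}(1-h/w)^{-1/2}\le e^{-h\delta/2+h/w}\le1$. The product is a stopped supermartingale, so $\operatorname{msq}(b^\circ)\le1$.

There are $a^2$ barrier blocks of height $2T$. Hence $D(b^\circ)\ge a^2e^{2T}\ge a^2W$. In (2), the points $y\ge W_0$ contribute exactly $(W-W_0)^2/D(b)$ to $m_b(1)$, for every $b$. For $b=b^\circ$ the other points contribute at most $2e^{4w}W_0=O(n^2T)$, because $U_{b^\circ}\ge-4w$. Since $W/a^2\ge n^4$,

$$\operatorname{ic}(b^\circ)=O(W/a^2).\tag{4}$$

*Step 4: a good parameter gives an independent set.* For $b\in A_0$, the set $\{u\in\{1,\ldots,n\}:z_u>\beta/2\}$ is independent. Let $i(b)$ be its size. Since $e^{\beta T/2}\ge n$,

$$\sum_{u=1}^ne^{Tz_u}\le i(b)e^{\beta T}+ne^{\beta T/2}\le(i(b)+1)e^{\beta T}.$$

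Therefore

$$D(b)\le e^{4w\beta}W+(6T+1)\Big(\sum_{u=1}^ne^{Tz_u}\Big)^2=O\big(Tn^{18\delta}W(i(b)+1)^2\big).$$

By Step 1 and the contribution of $y\ge W_0$ found in Step 3, $\operatorname{ic}(b)\ge v_0W^2/(12D(b))$. Together with (4), this gives

$$a^2=O\Big(Tn^{18\delta}(i(b)+1)^2\,\frac{\operatorname{ic}(b)}{\operatorname{ic}(b^\circ)}\Big),\qquad b\in A_0.\tag{5}$$

Now let $b$ be $M^{1-\varepsilon}$-optimal on $\mathbb R^l$ or on $A_0$. By (3) and (4), $b\in A_0$. By (5) and $9\delta\le0.45\varepsilon$,

$$a=O\big(\sqrt T\,n^{1-0.55\varepsilon}(i(b)+1)\big).$$

For large $n$, the number $\max(i(b),1)$ thus lies between $a/n^{1-\varepsilon/2}$ and $a$. The problem is constructed in polynomial time, so Theorem 14 completes the proof. ∎

## 6 Conclusions and further ideas

How far the results of [2] on the inefficiency constant can be improved depends on the parametrization. In the ECM setting, consistent global minimization extends from constant costs to all costs allowed by Condition 1. In the general LETGS setting, no polynomial-time method has a better worst-case factor than variance minimization, unless P = NP. Between these cases, the exponent $1-1/K$ of the cost ratio is attained by convex programs and cannot be lowered. The same holds for the exponent $1$ of the number of barriers of a one-dimensional Euler scheme. The reductions also exclude randomized polynomial-time methods unless NP ⊂ BPP.

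These lower bounds concern the worst case with a growing number of parameters. They do not exclude gains on particular models, or exhaustive search when the number of parameters is fixed.

Two questions remain open. One is whether the exponent $1-1/K$ is still optimal when $s$ is polynomial in the input size. The other is whether a bound like that of Theorem 13 holds for multidimensional diffusions with gradient drifts.
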